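# A Short Hardness Proof for the Inverse Anti-k-centrum Problem on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse anti-k-centrum problem asks for a cheapest modification of edge lengths, within given bounds, after which a prescribed vertex minimizes the sum of the distances to the k nearest vertices. Pham and Nguyen proved that this problem, with k part of the input, is NP-hard on unweighted trees. We give a simpler reduction, whose correctness comes down to one chain of inequalities. We also rederive briefly their formulation for unweighted cycles. It takes one or two linear programs if the bounds keep all lengths positive, and k programs suffice if zero lengths are allowed.

## 1. Introduction

Location theory asks where a facility should be placed to serve its clients best. The median, the center and many other criteria are instances of the ordered median function, which is treated in the book of Nickel and Puerto [12]. In an inverse location problem the site is given, and the data must be changed as cheaply as possible to make this site optimal.

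The complexity of such problems depends strongly on the criterion. For the median with variable vertex weights, Burkard, Pleschiutschnig and Zhang gave polynomial algorithms on trees [4] and studied cycles in [5]. For the center, Cai, Yang and Zhang [6] proved NP-hardness on directed networks, whereas Alizadeh and Burkard [1] found efficient algorithms on trees. Gassner [9] showed that the inverse k-centrum problem with variable edge lengths, where the k largest distances count, is NP-hard on weighted trees and polynomially solvable on unweighted ones. Nguyen and Anh [11] proved hardness for variable vertex weights.

Pham and Nguyen [13] considered the k smallest distances instead. Their main complexity result [13, Theorem 3.1] is that the inverse problem is then NP-hard even on unweighted trees. They encode a partition instance with $n$ numbers in a double star with $5n+2$ vertices and four families of leaves. The variable edges affect the objective values at both centers. To recover a partition, they transform a solution by repeated exchanges until at most one edge is partially modified, and then eliminate that edge.

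We keep from [13] the partition problem, the shape of a double star, the size of the modification bounds and the budget. The change is that the variable edges are attached to the prescribed vertex, and k is so small that neither center counts a vertex of the other star. The competing center then has a constant objective value, and *the k nearest vertices themselves specify the partition*. No solution has to be normalized, so the exchange argument disappears. The tree has $3n+2$ vertices and two families of leaves.

What remains after this change is a selection problem with a budget. Related NP-hard problems are the continuous knapsack problem with a cardinality constraint, studied by de Farias and Nemhauser [7], and the budgeted shortening of spanning trees, studied by Krumke et al. [10]. Bounding a sum from both sides by opposing weights on a set of fixed size is also a standard device; compare the two-scenario selection problem of Averbakh [2]. None of these results is used below. Our hardness proof assumes only the NP-hardness of the partition problem.

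Section 2 fixes the notation and Section 3 proves the hardness theorem. Section 4, which is independent of Section 3, derives the linear programs for cycles.

## 2. Preliminaries and statement of the problem

Let $G=(V,E)$ be a connected graph with $M$ vertices and edge lengths $\ell_e\ge 0$. All graphs here are *unweighted*, that is, every vertex has weight 1. We regard edges as segments, and write $A(G)$ for the set of their points and $d$ for the shortest path distance. For $1\le k\le M$, the sum of the $k$ smallest distances from $\rho\in A(G)$ to the vertices is

$$f(\rho)=\min_{S\subseteq V,\ |S|=k}\ \sum_{v\in S}d(\rho,v). \tag{2.1}$$

This is the ordered median function with multipliers $(1,\dots,1,0,\dots,0)$. A vertex counts itself among its $k$ nearest vertices. A minimizer of $f$ on $A(G)$ is an *anti-k-centrum*.

An instance of the *inverse anti-k-centrum problem* consists of $G$, $\ell$, $k$, a vertex $v^*$, and nonnegative costs $c_e^+,c_e^-$ and bounds $\overline p_e,\overline q_e$. A *modification* replaces each length $\ell_e$ by $\widetilde\ell_e=\ell_e+p_e-q_e\ge0$, where $0\le p_e\le\overline p_e$ and $0\le q_e\le\overline q_e$. Its cost is $\sum_{e}(c_e^+p_e+c_e^-q_e)$. We seek a cheapest modification that makes $v^*$ an anti-k-centrum. A tilde marks quantities computed with the modified lengths.

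The following facts are standard.

**Lemma 2.1.** *Some vertex is an anti-k-centrum. If $k\ge2$ and $x$ is a leaf with neighbor $y$, then $f(y)\le f(x)$.*

*Proof.* Along an edge, each $d(\cdot,v)$ is the minimum of two affine functions. By (2.1), $f$ is concave on the edge, so it is minimized there at an endpoint.

Moving from $x$ to $y$ increases the distance to $x$ by $\ell_{(x,y)}$ and decreases the distance to every other vertex by the same amount. As $k\ge2$, none of the sums in (2.1) increases. □

## 3. NP-hardness of the problem on trees

**Theorem 3.1.** *The inverse anti-k-centrum problem on unweighted trees, with k part of the input, is NP-hard. This holds even if the tree has diameter three, all cost coefficients equal 1, and edges can only be shortened.*

*Proof.* The partition problem is NP-hard [8]. Its input consists of positive integers $a_1,\dots,a_n$ with sum $2B$, and it asks whether some of them have sum $B$. Put $a_{n+1}=\dots=a_{2n}=0$ and write $a(I)=\sum_{i\in I}a_i$. Any subset of $\{1,\dots,n\}$ can be filled up to size $n$ with indices of zeros. So the question is whether $a(I)=B$ for some $n$-element set $I\subseteq\{1,\dots,2n\}$.

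We build the following instance in polynomial time.

- The vertex $v^*$ has $2n$ pendant edges. The $i$-th has length $2B+a_i$ and may be shortened by $q_i\in[0,2a_i]$, at cost $q_i$.
- A second vertex $u$ has $n$ pendant edges, each of fixed length $2B-B/n$.
- An edge of fixed length $4B$ joins $v^*$ to $u$.
- We take $k=n+1$ and ask for a solution of cost at most $2B$.

After any modification, all pendant edges have lengths in $[0,4B]$. For each of $u$ and $v^*$, the $k$ nearest vertices can therefore be taken to be the vertex itself and its $n$ nearest leaves. With $q(I)=\sum_{i\in I}q_i$, this gives

$$\widetilde f(u)=2nB-B,\qquad \widetilde f(v^*)=\min_{|I|=n}\bigl(2nB+a(I)-q(I)\bigr).$$

All other vertices are leaves. By Lemma 2.1, $v^*$ is an anti-k-centrum if and only if $\widetilde f(v^*)\le\widetilde f(u)$, that is,

$$a(I)+B\le q(I)\quad\text{for some $n$-element set } I. \tag{3.1}$$

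Suppose that $|I|=n$ and $a(I)=B$. Take $q_i=2a_i$ for $i\in I$ and $q_i=0$ otherwise. This modification costs $2B$ and satisfies (3.1).

Conversely, suppose that a modification of cost at most $2B$ satisfies (3.1) with the set $I$. The bounds give $q(I)\le 2a(I)$ and the budget gives $q(I)\le 2B$. Hence

$$a(I)+B\ \le\ q(I)\ \le\ 2\min\{a(I),B\},$$

which forces $a(I)=B$. □

## 4. The problem on unweighted cycles

### 4.1. An optimality criterion

Let the cycle have vertices $v_0,\dots,v_{M-1}$ in cyclic order, with $v^*=v_0$. Indices are taken modulo $M$, and $\ell_i$ is the length of $(v_{i-1},v_i)$. As in [13], we use the paths $P_i=(v_i,\dots,v_{i+k-1})$. For $0\le r\le k-1$, put

$$L_{i,r}=\sum_{j=1}^{r}j\,\ell_{i+j}+\sum_{j=r+1}^{k-1}(k-j)\,\ell_{i+j},\qquad W_i=\sum_{j=1}^{k-1}\min\{j,k-j\}\,\ell_{i+j}.$$

The $j$-th edge of $P_i$ separates $j$ of its vertices from the other $k-j$. Thus $L_{i,r}$ is the sum of the distances, measured along $P_i$, from $v_{i+r}$ to the vertices of $P_i$. Call $r$ *central* if $k/2-1\le r\le k/2$. There is one central value for odd $k$, and there are two for even $k$.

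**Lemma 4.1** (Optimality criterion). *The vertex $v_0$ is an anti-k-centrum if and only if some $r\in\{0,\dots,k-1\}$ satisfies*

$$L_{-r,r}\le W_i\quad\text{for } i=0,\dots,M-1. \tag{4.1}$$

*If all lengths are positive, every such $r$ is central.*

*Proof.* A shortest path tree rooted at $v_s$ is a spanning path of the cycle, along which distances do not decrease as we move away from $v_s$. So the $k$ nearest vertices can be chosen to form a subpath of this tree containing $v_s$. Distances along any other path are at least the true distances. Therefore $f(v_s)=\min_r L_{s-r,r}$.

Each coefficient of $L_{i,r}$ is at least the corresponding coefficient of $W_i$, and all of them agree exactly when $r$ is central. Hence $\min_rL_{i,r}=W_i$. By Lemma 2.1, the minimum of $f$ is $\min_iW_i$, and the criterion follows.

If all lengths are positive and $r$ is not central, then $L_{-r,r}>W_{-r}$, so (4.1) fails. □

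### 4.2. Linear programming formulation

For $0\le r\le k-1$, let $(LP_r)$ be the problem of minimizing the cost over all modifications with $\widetilde L_{-r,r}\le\widetilde W_i$ for $i=0,\dots,M-1$. This is a linear program in $(p,q)$ with $2M$ variables and $O(M)$ constraints.

**Theorem 4.2.** *On an unweighted cycle, the inverse anti-k-centrum problem is solved in polynomial time by taking the best solution of $(LP_0),\dots,(LP_{k-1})$. If $\overline q_e<\ell_e$ for every edge, only the central values of $r$ are needed, which gives one program for odd $k$ and two for even $k$.*

*Proof.* By Lemma 4.1, the feasible set of the inverse problem is the union of the feasible sets of these programs. If $\overline q_e<\ell_e$ for every edge, all modified lengths are positive, so the programs with noncentral $r$ are infeasible. □

**Remark 4.3.** The second assertion corresponds to [13, Theorem 4.10], where positivity is not stated. It cannot simply be dropped, either here or for the programs of [13]. Take $M=4$, $k=3$, $(\ell_1,\dots,\ell_4)=(0,0,1,1)$, and all bounds zero. Then $f(v_0)=0$, so $v_0$ is optimal. Yet the central program requires $\ell_4+\ell_1\le\ell_1+\ell_2$, which fails.

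A single, larger program is still available for all nonnegative lengths, by the disjunctive construction of Balas [3]. Write $(LP_r)$ as $\min\{c^Tz: A_rz\le b_r\}$, and minimize $\sum_r c^Tz^r$ subject to $A_rz^r\le t_rb_r$, $t_r\ge0$ and $\sum_rt_r=1$. The bounds force $z^r=0$ when $t_r=0$, and otherwise $z^r/t_r$ is feasible for $(LP_r)$. So the optimum is the least of the $k$ optima.

## 5. Conclusions

The hardness of the inverse anti-k-centrum problem on unweighted trees already lies in choosing which vertices will be nearest to the prescribed one. Reading a partition directly from this choice gives a proof without exchange arguments. On an unweighted cycle only $k$ such choices matter, and each leads to a linear program. We have not revisited the faster algorithms of [13] for special values of $k$. Our reduction, like the original one, shows only weak NP-hardness, and it would be interesting to know whether the problem on trees is strongly NP-hard.
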